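# DeMo's Critical Chunk Size: Top-1 Sign Updates and Dirichlet L-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled Momentum Optimization (DeMo) subtracts cosine waves from its momentum buffer, but takes a sign before it updates the parameters. With top-1 sparsification, the parameters therefore receive square waves whose overtones the error feedback never sees. We ask for which chunk shapes this mismatch is harmless, and answer exactly for one worker and side lengths $s_1,\dots,s_d$ that are powers of two. Top-1 DeMo can be tuned to converge on all smooth losses if and only if $\sum_i\Theta(s_i)<\pi/2$, where $\Theta(s)$ is the largest argument of $L(1,\psi)$ over odd Dirichlet characters $\psi$ modulo $4s$. For square matrix chunks, the largest convergent size is DeMo's default, $64\times64$. There we prove an $O(T^{-1/4})$ stochastic rate with no error floor. At $128\times128$, the other size in the original experiments, a logistic loss tends to infinity for all momentum and subtraction coefficients. Replacing the forward transform by its sign restores convergence at every size.

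## 1 Introduction

DeMo (Peng et al., 2024) reduces the communication cost of data-parallel training. Each worker cuts its momentum into chunks, applies a discrete cosine transform (DCT), and sends the $k$ largest coefficients of each chunk. It then removes a fraction $\alpha$ of the transmitted signal from its buffer. The parameters move by the elementwise sign of the decoded signal.

The chunk size appears to affect only bandwidth and computation. However, the sign lies outside the feedback loop. For $k=1$, the most compressed setting that Peng et al. report, the buffer accounts for $\cos x$ while the parameters receive

$$\operatorname{sgn}\cos x=\frac4\pi\Big(\cos x-\frac{\cos3x}{3}+\frac{\cos5x}{5}-\cdots\Big).\tag{1}$$

The overtones are not absolutely summable, and a larger chunk has room for more of them. How large can a chunk be before they reverse the direction of descent?

Equation (1) acts on frequencies by multiplication, so Dirichlet characters diagonalize it. The sign rotates each character mode by the argument of an L-value, and the rotations along different tensor axes add. Descent is lost when the total reaches a right angle. Our contributions are:

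- We give a necessary and sufficient condition on the chunk shape for top-1 DeMo to converge. Sufficiency holds with the fixed DCT and the plain sign, without bounded gradients or growing batches.
- We find the critical side length for every tensor order $d\ge2$. It is $64$ for matrices, $8$ for order three, and $2$ for higher orders.
- We give a repair with the same message size and the same set of update directions. Its convergence rests on Dirichlet's theorem that $L(1,\psi)\ne0$.

Section 2 states the algorithm and the theorems. Section 3 evaluates the required L-values. Sections 4–6 cover related work, limitations and conclusions. Appendix A contains the proofs.

## 2 Top-1 DeMo and Dirichlet L-Values

**Problem setting.** We minimize $\mathcal L:\mathbb R^D\to\mathbb R$ from stochastic gradients $G_t$, with one worker, $k=1$ and no weight decay. This also covers any number of workers that have identical gradients and break ties identically. The coordinates are divided into chunks. A chunk has shape $s_1\times\dots\times s_d$ and $M=\prod_i s_i$ entries, and every $s_i$ is a power of two. The norm $\|\cdot\|$ is Euclidean on vectors and chunks, and is the operator norm on linear maps.

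### 2.1 Algorithm

The orthonormal DCT of length $s$ has entries

$$(P_s)_{jl}=c_j\cos\frac{\pi j(2l+1)}{2s},\qquad 0\le j,l<s,$$

where $c_0=\sqrt{1/s}$ and $c_j=\sqrt{2/s}$ for $j>0$. A chunk is transformed by $P=\bigotimes_iP_{s_i}$. Let $S=\operatorname{sgn}(P)$, taken entrywise, and let $e_j$ denote the standard basis vectors. If the buffer is stored in DCT coordinates, DeMo acts on each chunk as follows.

> **Algorithm 1: Top-1 DeMo.** Fix $\alpha,\beta\in(0,1]$ and a starting point $X_1$, and set $r_0=0$. For $t=1,2,\dots$:
>
> 1. Accumulate: $m_t=\beta r_{t-1}+PG_t$.
> 2. Select any $j_t\in\arg\max_j|m_{t,j}|$, and put $v_t=\operatorname{sgn}(m_{t,j_t})\,e_{j_t}$.
> 3. Subtract: $r_t=m_t-\alpha\|m_t\|_\infty v_t$.
> 4. Update: $X_{t+1}=X_t-\eta_t\operatorname{sgn}(P^\top v_t)=X_t-\eta_tS^\top v_t$.

**The matrix created by the sign.** In DCT coordinates the step is $-\eta_tAv_t$. The relevant quantities are

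$$A=PS^\top=\bigotimes_iA_{s_i},\qquad A_s=P_s\operatorname{sgn}(P_s)^\top,\qquad \kappa=\lambda_{\min}\Big(\frac{A+A^\top}2\Big).$$

For suitable $\alpha$ and $\beta$, Lemma 1 shows that $v_t$ averages approximately to $h/\|h\|_1$, where $h$ is the transformed gradient. Thus $A$ acts as a preconditioner, and it is generally not symmetric.

### 2.2 Theoretical Analysis

**Assumption 1 (Variance).** Conditionally on the past, $G_t$ has mean $\nabla\mathcal L(X_t)$ and variance at most $\sigma^2$.

**Assumption 2 (Smoothness).** The gradient of $\mathcal L$ is $\ell$-Lipschitz, and $\Delta=\mathcal L(X_1)-\inf\mathcal L$ is finite.

Call a shape **convergent** if some pair $\alpha,\beta\in(0,1]$ has the following property. For every loss on one chunk satisfying Assumption 2, every run with exact gradients and constant step size $\eta$ satisfies

$$\lim_{\eta\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t=1}^T\|\nabla\mathcal L(X_t)\|=0.$$

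A Dirichlet character $\psi$ is odd if $\psi(-1)=-1$. For such a character, $L(1,\psi)=\sum_{m\ge1}\psi(m)/m$ converges and is nonzero by Dirichlet's theorem. Write $\chi_4$ for the odd character modulo $4$. Using the principal argument, define

$$\Theta(s)=\max\{\,|\arg L(1,\psi)|:\ \psi\text{ odd modulo }4s\,\}.$$

A character modulo $4s$ is also a character modulo $8s$, so $\Theta(s)\le\Theta(2s)$.

**Theorem 1 (Spectrum).** *The matrix $A_s$ is normal. Its eigenvalues are $c_\psi L(1,\psi)$, where $\psi$ ranges over the $s$ odd characters modulo $4s$. Here $c_\psi=\frac4\pi\sqrt s$ for $\psi=\chi_4$, and $c_\psi=\frac4\pi\sqrt{s/2}$ otherwise. Consequently,*

$$\kappa>0\iff\sum_{i=1}^d\Theta(s_i)<\frac\pi2.$$

The next results use the parameters

$$\gamma=\alpha\beta,\qquad\rho=\frac{1-\beta}{\alpha\beta}.$$

Any $0<\rho\le1$ and $0<\gamma\le1/4$ give valid coefficients $\beta=1-\rho\gamma$ and $\alpha=\gamma/\beta$.

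**Theorem 2 (Convergence).** *Suppose that every chunk has $\kappa>0$. There are positive constants $\rho,\gamma_0,C$, depending only on the shapes and number of the chunks, with the following property. Under Assumptions 1 and 2, for all $0<\gamma\le\gamma_0$, all constant step sizes $\eta>0$ and all $T$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(X_t)\|\le C\left(\frac{\Delta}{\eta T}+\frac{\ell\eta}{\gamma}+\sigma\sqrt\gamma+\frac{\|\nabla\mathcal L(X_1)\|+\sigma}{\gamma T}\right).$$

Taking $\gamma=\gamma_0T^{-1/2}$ and $\eta=T^{-3/4}$ gives the rate $O(T^{-1/4})$. With exact gradients, $\gamma=\gamma_0$ and $\eta=T^{-1/2}$ give $O(T^{-1/2})$.

**Theorem 3 (Non-convergence).** *Consider one chunk and exact gradients.*

*(i) Suppose $\kappa\le0$. There are $W\ne0$ and constants $c,C\ge0$, with $c>0$ if $\kappa<0$, such that on the loss $\mathcal L(X)=\log(1+e^{\langle W,X\rangle})$,*

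$$\langle W,X_{T+1}\rangle\ge\langle W,X_1\rangle+c\sum_{t\le T}\eta_t-C\max_{t\le T}\eta_t.$$

*This holds for all $\alpha,\beta\in(0,1]$, all starting points and all tie-breaking rules. The step sizes may be any positive sequence that is first nondecreasing and then nonincreasing.*

*(ii) Suppose $\kappa<0$ and $\mathcal L(X)=\frac12\|X\|^2$. For every $X_1$ outside a proper subspace, $\|X_t\|\to\infty$ whenever $\rho>0$, then $\gamma$, and then the constant step size $\eta$ are chosen sufficiently small.*

Part (i) shows that tuning cannot help. Part (ii) shows that the failure needs neither poor conditioning nor a special starting point.

**Theorem 4 (Critical chunk size).** *A shape is convergent if and only if $\sum_i\Theta(s_i)<\pi/2$. In particular, the shape $s\times\dots\times s$ of order $d$ is convergent if and only if $s\le s^*(d)$, where*

$$s^*(2)=64,\qquad s^*(3)=8,\qquad s^*(d)=2\quad(d\ge4),\qquad 64\le s^*(1)<\infty.$$

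*Every $s\times s$ chunk with $s\ge128$ has $\kappa<0$.*

**Corollary 5 (Repair).** *If $PG_t$ is replaced by $SG_t$ in line 1 of Algorithm 1, the conclusion of Theorem 2 holds for all shapes.*

## 3 Numerical Results

### 3.1 Setup

Theorem 4 depends on 32 short sums of roots of unity. Write $\mathrm e(x)=\exp(2\pi\mathrm ix)$. Let $n\ge4$ be a power of two, and put $Q=4n$. The even primitive characters modulo $Q$ are determined by $\chi(3)=\mathrm e(r/n)$ with $r$ odd. Equation (4) in the appendix gives

$$L(1,\bar\chi\chi_4)=\frac{\pi F(\chi)}{\tau(\chi)},\qquad F(\chi)=\sum_{0<a<n}\chi(a),\qquad\tau(\chi)=\sum_{a\bmod Q}\chi(a)\,\mathrm e(a/Q).\tag{2}$$

In terms of powers of $3$,

$$F(\chi)=\sum_{l=0}^{n/2-1}\operatorname{sgn}\Big(\cos\frac{2\pi3^l}{Q}\Big)\,\mathrm e(rl/n).$$

The Gauss sum can be evaluated exactly. Let $R$ be the least power of two with $R^2\ge Q$. Then $y\mapsto\chi(1+Ry)$ is an additive character, say $\mathrm e(-b_0Ry/Q)$. Substituting $a=b(1+Ry)$ and summing over $y$ leaves one or two terms:

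$$\tau(\chi)=\frac QR\sum_{\substack{b\bmod R\\ b\equiv b_0\ (\mathrm{mod}\ Q/R)}}\chi(b)\,\mathrm e(b/Q).$$

### 3.2 Arguments of the L-Values

Conjugate characters give conjugate L-values, so it suffices to take $r<n/2$. Table 1 lists every such character with $4\le n\le64$, and one with $n=128$. The two odd characters modulo $8$ have positive real L-values.

**Table 1.** The integer $u$ gives the exact value $\tau(\chi)=\sqrt Q\,\mathrm e(u/Q)$. The angle is $\arg L(1,\bar\chi\chi_4)$ in degrees.

| $n,r$ | $F(\chi)$ | $u$ | angle | $n,r$ | $F(\chi)$ | $u$ | angle |
|---|---|---|---|---|---|---|---|
| 4, 1 | 1+i | 1 | **22.5** | 64, 1 | 5.047−1.009i | 7 | −21.2 |
| 8, 1 | 1+0.414i | 3 | −11.25 | 64, 3 | 1.717+2.172i | 33 | 5.3 |
| 8, 3 | 1+2.414i | 5 | 11.25 | 64, 5 | 4.144−0.002i | −1 | 1.4 |
| 16, 1 | 1.649−0.235i | −1 | −2.5 | 64, 7 | 0.378+3.929i | 57 | 4.3 |
| 16, 3 | 1.434+2.848i | 9 | 12.7 | 64, 9 | −4.059−2.295i | −121 | 19.6 |
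| 16, 5 | −2.262+0.848i | 23 | **30.1** | 64, 11 | 4.981+2.119i | 1 | 21.6 |
| 16, 7 | 3.180+1.765i | 1 | 23.4 | 64, 13 | −4.154+2.050i | 95 | 20.1 |
| 32, 1 | 1.249+1.932i | 23 | −7.6 | 64, 15 | −0.212+4.267i | 57 | 12.7 |
| 32, 3 | 2.024+3.452i | 17 | 11.8 | 64, 17 | −4.482+3.967i | 71 | **38.6** |
| 32, 5 | 0.453+2.426i | 15 | **37.2** | 64, 19 | −3.493−3.199i | −95 | −3.9 |
| 32, 7 | −1.525+2.600i | 41 | 5.1 | 64, 21 | 3.632+1.561i | −1 | 24.7 |
| 32, 9 | 0.697+2.765i | 23 | 11.2 | 64, 23 | 7.941+2.251i | −7 | 25.7 |
| 32, 11 | 4.376−0.801i | −15 | 31.8 | 64, 25 | −1.588+4.475i | 71 | 9.7 |
| 32, 13 | 2.804−3.775i | −17 | −5.6 | 64, 27 | 7.353+3.440i | 1 | 23.7 |
| 32, 15 | −2.077+6.097i | 41 | −6.5 | 64, 29 | 5.134−7.077i | −33 | −7.6 |
| 128, 31 | −2.233−5.625i | −231 | **50.8** | 64, 31 | −6.339+2.692i | 121 | −13.2 |

The sums were evaluated term by term from five-digit sines and cosines, without software. Each has at most 64 terms, so the printed real and imaginary parts are within $10^{-3}$. Since $|F|>1$, the printed angles are within $0.2^\circ$.

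Two rows need more precision. Row $(4,1)$ is exact. In row $(16,5)$,

$$F=1-\sqrt2-2\cos\tfrac\pi8+\mathrm i\big(2\cos\tfrac\pi8-1\big)\approx-2.26197+0.84776\,\mathrm i,$$

which places the angle between $30.07^\circ$ and $30.09^\circ$. We obtain

$$\Theta(2)=0,\quad\Theta(4)=\Theta(8)=22.5^\circ,\quad\Theta(16)>30^\circ,\quad\Theta(64)<39^\circ,\quad\Theta(128)>50^\circ.\tag{3}$$

The obstruction at $128\times128$ is the odd character modulo $512$ with $\psi(3)=\mathrm e(33/128)$. Its L-value has imaginary part larger than its real part:

$$L(1,\psi)\approx0.531+0.651\,\mathrm i.$$

**Consistency checks.** The proofs do not rely on these checks.

- For each $n\le64$, the rows satisfy Parseval's identity $\sum_r|F|^2=n^2/8$.
- For $n=16,32,64$, the values of $2^{1-n/2}\prod_r|F|^2$ match $17$, $21121$ and $29102880226241$ to within $0.1\%$. These are the successive quotients of the relative class numbers of the cyclotomic fields of conductors $32,64,128,256$ (Washington, 1982).
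- The last L-value was also computed from the different formula $\frac{\pi}{256}\sum_{0<a<128}\psi(a)\csc\frac{\pi a}{256}$, with the same result.

## 4 Related Works

**Error feedback** is usually analyzed when the compressed vector is also the parameter update (Stich et al., 2018; Karimireddy et al., 2019). This includes the recent analysis of compressed momentum by Moayedikia (2026). Gruntkowska et al. (2025) allow a nonlinear update, but apply it to an accumulated estimator that tracks the gradient. A single DeMo message does not track the gradient. Our step-size scaling follows the analysis of normalized momentum by Cutkosky and Mehta (2020). We also use the known fact that top-$k$ selection is a subgradient of half the squared top-$k$ norm (see de Vazelhes et al., 2024).

The closest convergence statement is Theorem 1 of Peng et al. (2024). It has an error floor of order $N^{-1/2}$ for $N$ workers, so it gives no convergence at fixed $N$. It also allows every chunk shape. With top-1 retaining exactly one coefficient, Theorem 3(i) shows that it cannot hold in that generality. Our logistic loss meets its assumptions for every $N$, and the gradient stays bounded away from zero.

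**Compositions of optimizer maps** are known to lose descent. Smirnova and Kravatskiy (2026) construct linear losses on which combinations of the sign and Muon ascend. They also give a nonconvex example that defeats one error-feedback variant. Kim et al. (2026) prove convergence and divergence results for chained linear minimization oracles. For DeMo's composition, we locate the exact boundary between the two behaviors, with convex examples and with the feedback active.

**Square waves and characters** have a long history. The matrix $\operatorname{sgn}(P_s)$ is the signed DCT of Haweel (2001). The link between dilates of a periodic function and Dirichlet series goes back to Wintner and Beurling; see Hedenmalm et al. (1997). Diagonalization by characters is classical for Maillet's determinant (Carlitz and Olson, 1955), and Gao and Guo (2025) use it to express trigonometric determinants through L-values. Our proof of Theorem 1 uses this method, and quarter-interval identities such as (2) are classical as well. Those determinants depend only on the moduli of the L-values, whereas convergence depends on their arguments.

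## 5 Discussions and Limitations

The criterion concerns one decoded coefficient per chunk. When $k>1$, or when workers send different coefficients, the sign acts on a sum of cosines and our reduction does not apply. We therefore make no claim about the 64-worker training runs of Peng et al.

The proof of Theorem 2 does extend to workers that each satisfy Assumption 1, provided that their messages are signed before averaging. One applies Lemma 1 to each worker. The proof also works for any orthonormal basis with $\kappa>0$, such as the Walsh–Hadamard basis, for which $A=\sqrt M\,I$.

Theorem 2 needs small $\alpha$ and $\beta$ close to one, and its constants depend on the dimension. It does not certify the particular values $\alpha=0.2$ and $\beta=0.999$. Theorem 3(i) does cover those values. We have not determined $s^*(1)$.

## 6 Conclusion

The sign in top-1 DeMo introduces a preconditioner whose eigenvalues are positive multiples of products of Dirichlet L-values. The method can be tuned to converge exactly when these products lie in the open right half-plane. The worst rotation is about $77^\circ$ for $64\times64$ chunks and exceeds $100^\circ$ for $128\times128$ chunks.

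## A Convergence Analysis

### A.1 Preliminaries

#### A.1.1 Characters and the Signed Transform

**Proof of Theorem 1.** Each frequency $0<j<s$ has a unique form $j=as/n$, where $n\in\{2,4,\dots,s\}$ and $a$ is odd with $0<a<n$.

Fix $n$ and put $Q=4n$. The odd integers in $(0,n)$ represent the cosets of $H=\{\pm1,\pm(1+2n)\}$ in $(\mathbb Z/Q)^\times$. There are $n/2$ characters modulo $Q$ with $\chi(-1)=1$ and $\chi(1+2n)=-1$. These are the even primitive characters.

For each such $\chi$, define $w_\chi\in\mathbb C^s$ to have entry $\chi(a)$ at frequency $as/n$ and zero elsewhere. Orthogonality of characters shows that these vectors, over all $n$, form an orthogonal basis together with $e_0$.

Let $\phi$ be $\cos$ or $\operatorname{sgn}\circ\cos$, and let $m$ be odd. The summand $\chi(a)\phi(2\pi am/Q)$ is invariant under $a\mapsto-a$ and $a\mapsto a+2n$, hence under $H$. We may therefore extend the sum to all units and substitute $a\mapsto am^{-1}$. This gives

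$$\sum_{0<a<n}\chi(a)\,\phi\Big(\frac{2\pi am}Q\Big)=\begin{cases}\bar\chi(m)\,\tau(\chi)/4,&\phi=\cos,\\ \bar\chi(m)\,F(\chi),&\phi=\operatorname{sgn}\circ\cos,\end{cases}$$

with $F$ and $\tau$ defined as in (2). Taking $m=2l+1$ yields

$$(P_s^\top w_\chi)_l=\sqrt{2/s}\;\bar\chi(2l+1)\,\tau(\chi)/4,\qquad(\operatorname{sgn}(P_s)^\top w_\chi)_l=\bar\chi(2l+1)\,F(\chi).$$

The first vector is nonzero, so $\tau(\chi)\neq0$. Hence $w_\chi$ is an eigenvector of $A_s$ with eigenvalue $4\sqrt{s/2}\,F(\chi)/\tau(\chi)$.

The series (1) converges to $1$ at each point $2\pi a/Q\in(0,\pi/2)$. Therefore

$$F(\chi)=\frac4\pi\sum_{m\ge1}\frac{\chi_4(m)}m\sum_{0<a<n}\chi(a)\cos\frac{2\pi am}Q=\frac{\tau(\chi)}{\pi}L(1,\bar\chi\chi_4).\tag{4}$$

Also $A_se_0=\sqrt s\,e_0$ and $L(1,\chi_4)=\pi/4$. The characters $\bar\chi\chi_4$, together with $\chi_4$, are all the odd characters modulo $4s$. This proves the eigenvalue formula. The eigenbasis is orthogonal, so $A_s$ is normal.

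It follows that $A$ is normal and that its eigenvalues are products of eigenvalues of the factors. The least real part among them is $\kappa$. If $\sum_i\Theta(s_i)<\pi/2$, all these real parts are positive.

Conversely, suppose that the sum is at least $\pi/2$. If some $\Theta(s_i)\ge\pi/2$, use an extremal character on that axis and $\chi_4$ on the others. Otherwise, start with $\chi_4$ on all axes and switch them one at a time to characters whose L-values have argument $+\Theta(s_i)$. When the total argument first reaches $\pi/2$, it is less than $\pi$. In both cases $\kappa\le0$. ∎

**An inversion symmetry.** If $a'\in(0,n)$ represents the coset $a^{-1}H$, then $\chi(a')=\pm\overline{\chi(a)}$. Taking tensor products, every vector $w$ in our eigenbasis of $A$ admits an involution $j\mapsto j^*$ of the indices such that

$$w_{j^*}=\pm\overline{w_j}.\tag{5}$$

The sign may depend on $j$. Each such $w$ also has an entry equal to $1$.

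#### A.1.2 The Buffer Equilibrium

Fix $0<\rho\le1$ and let $K(z)=\frac12\|z\|_\infty^2$ on $\mathbb R^M$. Define

$$z^*(h)=\arg\min_z\Big\{\frac\rho2\|z\|^2+K(z)-\langle h,z\rangle\Big\},\qquad\theta(h)=\|z^*(h)\|_\infty,\qquad q(h)=h-\rho z^*(h).$$

Strong convexity makes $z^*$, and hence $\theta$, Lipschitz with constant $1/\rho$. Optimality gives $q\in\partial K(z^*)$, so $\|q\|_1=\theta$ and $\langle q,z^*\rangle=\theta^2$. In particular, $\theta^2\le\langle h,z^*\rangle\le\|h\|_1\theta$. Combining this with $\|z^*\|\le\sqrt M\theta$ gives

$$\frac{\|h\|}{2\sqrt M}\le\theta(h)\le\sqrt M\|h\|,\qquad\|h-q(h)\|\le\rho M\|h\|.\tag{6}$$

Set $\bar v(h)=q(h)/\theta(h)$, with $\bar v(0)=0$. For a matrix $B$ and a constant $c>0$, (6) gives the implication

$$\langle h,Bh\rangle\ge c\|h\|^2\ \text{ and }\ \rho\le\frac{c}{2M\|B\|}\quad\Longrightarrow\quad\langle h,B\bar v(h)\rangle\ge\frac{c\|h\|}{2\sqrt M}.\tag{7}$$

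### A.2 Proofs of the Main Results

Lemmas 1 and 2 are stated and proved in Section A.3.

**Proof of Theorem 2.** Index the chunks by $b$, and let $h_t^b$ be the DCT of chunk $b$ of $\nabla\mathcal L(X_t)$. Every step has length at most $\eta\sqrt D$, so $\|h_{t+1}^b-h_t^b\|\le\nu:=\ell\eta\sqrt D$. Smoothness gives

$$\mathcal L(X_{t+1})\le\mathcal L(X_t)-\eta\sum_b\langle h_t^b,A^bv_t^b\rangle+\frac{\ell\eta^2D}2.$$

Choose $\rho=\min_b\kappa_b/(2M_b\|A^b\|)$ and put $c=\min_b\kappa_b/(2\sqrt{M_b})$. Sum over $t$ and take expectations. Then apply Lemma 1 and (7) to each chunk with $B=A^b$. For $\gamma\le\rho/4$ we obtain

$$(c-C\sqrt\gamma)\sum_{t,b}\mathbb E\|h_t^b\|\le\frac\Delta\eta+\frac{T\ell\eta D}2+C\Big(\frac{\|\nabla\mathcal L(X_1)\|+\sigma}\gamma+T\sigma\sqrt\gamma+\frac{T\nu}\gamma\Big).$$

Choose $\gamma_0\le\rho/4$ with $C\sqrt{\gamma_0}\le c/2$. The theorem follows because $\sum_b\|h_t^b\|\ge\|\nabla\mathcal L(X_t)\|$. ∎

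**Proof of Theorem 3(i).** Choose a vector $w=g+\mathrm ig'$ from our eigenbasis whose eigenvalue $\lambda$ has real part $\kappa$. Put $W=P^\top g$, which is nonzero. Since $A$ is real and normal, $A^\top w=\bar\lambda w$. Taking real parts gives

$$A^\top g=\kappa g+(\operatorname{Im}\lambda)\,g'.$$

Every transformed gradient is a positive multiple of $g$. Thus $m_t$ has the same support and signs as $g$, and $v_t=\operatorname{sgn}(g_{j_t})e_{j_t}$ with $g_{j_t}\neq0$. Writing $f_j=\operatorname{sgn}(g_j)g'_j$, we get

$$\langle W,X_{t+1}-X_t\rangle=-\eta_t\langle A^\top g,v_t\rangle=\eta_t|\kappa|\,|g_{j_t}|-\eta_t(\operatorname{Im}\lambda)f_{j_t}.\tag{8}$$

By (5), $|g_{j^*}|=|g_j|$ and $f_{j^*}=-f_j$. Hence $f$ sums to zero on every level set of $|g|$. By Lemma 2, the selection counts within a level set differ by at most one at all times. It follows that

$$\Big|\sum_{t\le T}f_{j_t}\Big|\le\|g'\|_1\qquad\text{for every }T.$$

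The assumed schedules satisfy $\eta_T+\sum_{t<T}|\eta_{t+1}-\eta_t|\le2\max_{t\le T}\eta_t$. Summation by parts in (8) now proves the claim, with

$$c=|\kappa|\min_{g_j\ne0}|g_j|,\qquad C=2\,|\operatorname{Im}\lambda|\,\|g'\|_1.\qquad∎$$

**Proof of Theorem 3(ii).** Here the transformed gradient is $h_t=PX_t$, and $h_{t+1}=h_t-\eta Av_t$. Let $\Pi$ be the orthogonal projection onto the $\kappa$-eigenspace of $(A+A^\top)/2$. It commutes with $A$ because $A$ is normal.

Assume $\Pi h_1\ne0$. Choose $\zeta\in(0,1)$ so that

$$V(h)=\|\Pi h\|^2-\zeta\|h\|^2$$

is positive at $h_1$. Put $B=-(\Pi-\zeta I)A$. Then

$$V(h_{t+1})-V(h_t)\ge2\eta\langle h_t,Bv_t\rangle-\eta^2M,$$

$$\langle h,Bh\rangle=|\kappa|V(h)+\zeta\big(\langle h,Ah\rangle-\kappa\|h\|^2\big).$$

The last bracket is nonnegative. It vanishes only on the range of $\Pi$, where $V$ is positive away from zero. By compactness, $\langle h,Bh\rangle\ge c\|h\|^2$ on the cone $\{V\ge0\}$ for some $c>0$. Take $\rho$ small enough for (7).

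Suppose that $V(h_t)\ge V(h_1)/2$ for all $t\le T$. Then $\|h_t\|^2\ge V(h_1)/2$ for these $t$. Lemma 1, with $\sigma=0$ and $\nu=\eta\sqrt M$, gives

$$V(h_{T+1})-V(h_1)\ge\eta\Big(\frac c{\sqrt M}-C\sqrt\gamma\Big)\sum_{t\le T}\|h_t\|-\frac{C\eta\|h_1\|}\gamma-\frac{CT\eta^2}\gamma.$$

For small $\gamma$ and then small $\eta$, the right side is at least $c'\eta T-V(h_1)/2$. These choices and the constant $c'>0$ do not depend on $T$. The supposition therefore persists by induction, and $\|h_T\|^2\ge V(h_T)\to\infty$. ∎

**Proof of Theorem 4.** If $\kappa>0$, the shape is convergent by Theorem 2. If $\kappa\le0$, Theorem 3(i) gives $\langle W,X_t\rangle\ge\langle W,X_1\rangle-C\eta$ for all $t$. The logistic gradient is then bounded away from zero, uniformly for $\eta\le1$, so the shape is not convergent. Theorem 1 now gives the criterion.

The values of $s^*(d)$ for $d\ge2$ and the bound $s^*(1)\ge64$ follow from (3) and the monotonicity of $\Theta$. For $s\ge128$, use the character in row $(128,31)$ on both axes. The resulting eigenvalue has argument between $101^\circ$ and $103^\circ$, so $\kappa<0$.

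It remains to show that $s^*(1)$ is finite. For fixed odd $j$ and $j'$, convergence of Riemann sums and (1) give

$$\lim_{s\to\infty}\sqrt{2/s}\,(A_s)_{j'j}=\frac2\pi\int_0^\pi\cos(j'x)\operatorname{sgn}\cos(jx)\,dx=\begin{cases}\dfrac{4\chi_4(m)}{\pi m},&j'=mj,\\[2mm]0,&j\nmid j'.\end{cases}$$

Let $\mathcal P$ be a finite set of odd primes. Define $x_j=\prod_{p\mid j}(-\mathrm i\chi_4(p))$ when $j$ divides $\prod_{p\in\mathcal P}p$, and $x_j=0$ otherwise. The limiting quadratic form factors over the primes:

$$\lim_{s\to\infty}\sqrt{2/s}\;\bar x^\top A_sx=\frac4\pi\prod_{p\in\mathcal P}\Big(2+\frac{\mathrm i}p\Big).$$

The series $\sum_p\arctan\frac1{2p}$ diverges, and its terms are less than $\pi/2$. Some $\mathcal P$ therefore gives a product with negative real part. Since $\operatorname{Re}\,\bar x^\top A_sx\ge\kappa\|x\|^2$, we have $\kappa<0$ for all large $s$. ∎

**Proof of Corollary 5.** By Theorem 1 and Dirichlet's theorem, $S=A^\top P$ is invertible. On each chunk, put $h_t=S\nabla\mathcal L(X_t)$. Then $\langle\nabla\mathcal L(X_t),S^\top v_t\rangle=\langle h_t,v_t\rangle$. Repeat the proof of Theorem 2 with $B=I$. The noise and drift bounds grow by a factor of at most $\|S\|$, and the chunk's gradient has norm at most $\|S^{-1}\|\,\|h_t\|$. ∎

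### A.3 Supporting Lemmas

The first lemma shows that the messages average to $\bar v$, even though each has at most one nonzero entry.

**Lemma 1 (Averaging).** *Let $0<\rho\le1$, $0<\gamma\le\rho/4$ and $\nu>0$. Run lines 1–3 of Algorithm 1 with input $h_t+\xi_t$ in place of $PG_t$, adapted to a filtration $(\mathcal F_t)$. Assume that:*

- *$h_1$ is deterministic, $h_{t+1}$ is $\mathcal F_t$-measurable, and $\|h_{t+1}-h_t\|\le\nu$;*
- *given $\mathcal F_{t-1}$, the noise $\xi_t$ has mean zero and variance at most $\sigma^2$.*

*Then for every fixed matrix $B$ there is a constant $C=C(M,\rho,B)$ such that*

$$\Big|\,\mathbb E\sum_{t=1}^T\big\langle h_t,B(v_t-\bar v(h_t))\big\rangle\Big|\le C\mathcal E,$$

*where*

$$\mathcal E=\frac{\|h_1\|+\sigma}\gamma+\sqrt\gamma\sum_{t=1}^T\mathbb E\|h_t\|+T\Big(\sigma\sqrt\gamma+\frac\nu\gamma\Big).$$

**Proof.** Put $z_t=\gamma m_t$ and $p_t=\|z_t\|_\infty v_t$, so that $p_t\in\partial K(z_t)$. The buffer recursion becomes a subgradient step:

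$$z_{t+1}=z_t-\gamma(\rho z_t+p_t-h_{t+1}-\xi_{t+1}).$$

Write $\delta_t=z_t-z^*(h_t)$, $q_t=q(h_t)$ and $\theta_t=\theta(h_t)$. Then

$$\delta_{t+1}=\underbrace{(1-\rho\gamma)\delta_t-\gamma(p_t-q_t)+\gamma\xi_{t+1}}_{\delta'_{t+1}}+\omega_t,\tag{9}$$

where $\omega_t=\gamma(h_{t+1}-h_t)-z^*(h_{t+1})+z^*(h_t)$ has norm at most $C\nu$.

**Bounding the tracking error.** Monotonicity of $\partial K$ gives $\langle\delta_t,p_t-q_t\rangle\ge0$. We also have $\|p_t-q_t\|\le\|\delta_t\|+2\theta_t$. Put $\mu_t=\sqrt{\gamma/\rho}\,(3\theta_t+\sigma)$. Since $\gamma\le\rho/4$,

$$\begin{aligned}\mathbb E\big[\|\delta'_{t+1}\|^2\mid\mathcal F_t\big]&\le\big((1-\rho\gamma)^2+2\gamma^2\big)\|\delta_t\|^2+\gamma^2(8\theta_t^2+\sigma^2)\\&\le(1-\rho\gamma)\|\delta_t\|^2+\rho\gamma\mu_t^2.\end{aligned}$$

Let $U_t=(\|\delta_t\|^2+\mu_t^2)^{1/2}$. Jensen's inequality, the bound $\sqrt{U^2+x}\le U+x/(2U)$, and $\mu_t\le U_t$ give

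$$\mathbb E\Big[\big(\|\delta'_{t+1}\|^2+\mu_t^2\big)^{1/2}\,\Big|\,\mathcal F_t\Big]\le\big((1-\rho\gamma)U_t^2+2\rho\gamma\mu_t^2\big)^{1/2}\le\Big(1-\frac{\rho\gamma}2\Big)U_t+\rho\gamma\mu_t.$$

This also holds when $U_t=0$. Since $\|\omega_t\|+|\mu_{t+1}-\mu_t|\le C\nu$, the triangle inequality yields

$$\mathbb EU_{t+1}\le\Big(1-\frac{\rho\gamma}2\Big)\mathbb EU_t+\rho\gamma\,\mathbb E\mu_t+C\nu.$$

Sum over $t$, using (6) and $\mathbb EU_1\le C(\|h_1\|+\sigma)$. The result is

$$\sum_{t=1}^T\mathbb E\|\delta_t\|+\frac{\mathbb E\|\delta_1\|+\mathbb E\|\delta_{T+1}\|}\gamma\le C\mathcal E.\tag{10}$$

**Averaging the messages.** Put $\varepsilon=\nu/\gamma$ and $y_t=B^\top h_t/(\theta_t+\varepsilon)$. By (6) and the Lipschitz property of $\theta$,

$$\|y_t\|\le C,\qquad\|y_{t+1}-y_t\|\le C\nu/\varepsilon=C\gamma.$$

We have $\big|\|z_t\|_\infty-\theta_t\big|\le\|\delta_t\|$, and both $v_t$ and $\bar v(h_t)$ have norm at most one. Therefore

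$$\big|\langle h_t,B(v_t-\bar v(h_t))\rangle-\langle y_t,p_t-q_t\rangle\big|\le C(\|\delta_t\|+\varepsilon).$$

By (10), the expected sum of these errors is at most $C\mathcal E$. Next, rearrange (9) as

$$p_t-q_t=\frac{\delta_t-\delta_{t+1}}\gamma-\rho\delta_t+\xi_{t+1}+\frac{\omega_t}\gamma.$$

Pair this identity with $y_t$ and sum over $t$. The noise term has expectation zero. The terms containing $\rho\delta_t$ and $\omega_t/\gamma$ contribute at most $C\mathcal E$. The remaining term equals

$$\frac1\gamma\Big(\langle y_1,\delta_1\rangle-\langle y_T,\delta_{T+1}\rangle+\sum_{t=2}^T\langle y_t-y_{t-1},\delta_t\rangle\Big),$$

whose expected absolute value is at most $C\mathcal E$ by (10). ∎

The second lemma needs no smallness assumption, which is why Theorem 3(i) covers all coefficients.

**Lemma 2 (Equal coordinates take turns).** *Let $\alpha,\beta\in(0,1]$, and suppose that every input $PG_t$ is a positive multiple of a fixed vector $g$. If $j\ne j'$ and $|g_j|=|g_{j'}|>0$, then the selections of $j$ and $j'$ alternate.*

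**Proof.** In absolute value, each of the two coordinates is multiplied by $1-\alpha$ when it is selected. At every step, both are then multiplied by $\beta$ and increased by the same positive amount. We claim that at all times

$$(1-\alpha)|m_{t,j}|<|m_{t,j'}|\qquad\text{and}\qquad(1-\alpha)|m_{t,j'}|<|m_{t,j}|.$$

This holds at $t=1$, when the two magnitudes are equal and positive. Assume that it holds at time $t$. If $j$ is selected, then $|m_{t,j}|\ge|m_{t,j'}|$, and so

$$(1-\alpha)|r_{t,j'}|\le|r_{t,j}|<|r_{t,j'}|.\tag{11}$$

Thus the weak forms of both inequalities hold for $r_t$. The same is true if $j'$ is selected or if neither is. Multiplying by $\beta$ and adding a common positive amount makes both inequalities strict again, because $\alpha>0$. This proves the claim.

By (11) and $\beta>0$, after $j$ is selected its magnitude stays strictly below that of $j'$ until $j'$ is selected. Hence $j$ cannot be selected again before $j'$. The same argument applies with the two indices exchanged. ∎
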